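\documentclass{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Dg}{\mathbf{D}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Optimal Landmark Complexity of Fast Spectral Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Landmark methods accelerate spectral clustering by replacing the kernel with an average over random landmarks. We determine, up to universal constants, how many landmarks are needed to recover the leading eigenvectors of the normalized kernel matrix. Suppose the features are bounded by one, the kernel is at least $l$, and the eigengap is $\gamma$. Then error $\epsilon$ is achieved with $O(l^{-q}\gamma^{-2}(\log(1/l)+\epsilon^{-2}))$ landmarks, where $q=1$ for nonnegative features and $q=2$ for signed ones. The bound holds for every dataset, whatever its size and dimension, and for small $l$ no estimator improves on it. For nonnegative features we also remove the lower bound on the kernel, and we find the optimal dependence on the number of clusters and on the position of the gap in the spectrum. After the landmarks are reweighted, only the relative gap matters.
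\end{abstract}

\maketitle

\section{Introduction}

Spectral clustering partitions $n$ points using the top eigenvectors of a degree-normalized kernel matrix. Many kernels are averages of products of features. Sampling $D$ terms of the average, called landmarks, gives a matrix of rank at most $D$, whose eigenvectors are cheap to compute.

The cost of this method is governed by $D$. In their paper on fast landmark subspace (FLS) clustering, Wang and Lerman~\cite[Theorem~4.5]{WL} showed that $D$ need not grow with $n$. They assume smooth bounded features, a sufficiently large i.i.d.\ sample from the unit ball of $\R^d$, and a kernel with values in $[l,u]$, where $l>0$. When $u$ is of order one, their proof recovers an eigenvector with gap $\gamma$ to error $\epsilon$ from
\begin{equation}\label{eq:old}
D\asymp \frac{d}{l^4\gamma^2\epsilon^2}\log\frac{1}{l\gamma\epsilon}
\end{equation}
landmarks. This is very large for a kernel that separates clusters well, since $l$ is then tiny. Our aim is to find the correct number.

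\subsection{Related Works}

The proof of~\eqref{eq:old} controls all entries of the kernel matrix, following Rahimi and Recht~\cite{RR}. Sriperumbudur and Szab\'o~\cite{SS} later obtained the optimal uniform rate for Fourier features, which still involves the dimension. Matrix concentration gives operator-norm bounds for the unnormalized matrix~\cite{LP,Tropp}, and the resulting factor $\log n$ can be replaced by the logarithm of an intrinsic dimension~\cite{Minsker,Tropp}. Dimension-free results are also known for kernel PCA~\cite{ZB} and its random feature version~\cite{SSt}. These works do not divide by estimated degrees.

For normalized matrices, Wu et al.~\cite{Wu} bound the clustering objective under random binning features, but not the eigenvector error. Shen and Wu~\cite{SW} analyze the same landmark matrix as we do. They prove spectral convergence to the Laplace--Beltrami operator of a smooth manifold, with a number of landmarks that grows as a power of $n$. Column sampling methods such as~\cite{BMR} read exact entries of the matrix, which is a different model. Sampling bounds for sums of Laplacians or other positive semidefinite matrices~\cite{SpS,CHS} apply to nonnegative features, but they depend on $n$. We know of no earlier minimax lower bound for the problem in~\cite{WL}. The nearest analogue is the work of Ma and Li~\cite{ML} on Gaussian canonical correlation analysis, where the rate also improves as the eigenvalues approach one.

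\subsection{Contributions of This Paper}

First, we replace~\eqref{eq:old} by
\begin{equation}\label{eq:new}
D\asymp\frac{1}{l^q\gamma^2}\Big(\log\frac1l+\frac{1}{\epsilon^2}\log\frac1\eta\Big),
\qquad q=\begin{cases}1&\text{for nonnegative features},\\2&\text{for signed features},\end{cases}
\end{equation}
where $\eta$ is the failure probability. No smoothness or data model is needed. For nonnegative features, which include those of FLS, the algorithm is unchanged. For signed features we put a floor under the estimated degrees. Both terms of~\eqref{eq:new} are necessary for every estimator when $l\lesssim\gamma^4$.

Second, our main theorem replaces $1/l$, for nonnegative features, by a coherence $\kappa$ that can stay bounded when the kernel has zeros. If the $K$th eigenvalue is at least $a$ and the next is at most $b$, the top $K$ eigenvectors are recovered to Frobenius error $\epsilon$, with constant probability, from
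\begin{equation}\label{eq:sharp}
D\asymp\kappa\left[\frac{a(1-b)}{(a-b)^2}\log\frac\kappa a+\frac{K}{\epsilon^2}\Big(1+\frac{a(1-a)}{(a-b)^2}\Big)\right]
\end{equation}
landmarks. We prove a matching lower bound for all $a/2<b<a<1$, $2\le K\le\kappa/100$ and $\epsilon\le1/2$.

Third, we show that $O(\kappa\epsilon^{-2}\log(2\kappa))$ reweighted landmarks preserve every eigenvalue of the normalized Laplacian to relative error $\epsilon$, however large $n$ is.

\subsection{Organization of This Paper}

Section~\ref{sec:kernel} gives the setting and the assumptions. Section~\ref{sec:theory} presents the upper bounds, then their optimality, then the reweighting result. Proofs that are not given there appear in the appendices.

\section{Kernels}\label{sec:kernel}

\subsection{Randomized Approximation}

Fix arbitrary points $x_1,\dots,x_n$, a probability space $(Y,\mu)$, and square-integrable features $f_i(y)=f(x_i,y)$. The kernel matrix, the degrees and the normalized matrix are
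$$
W_{ij}=\E f_if_j,\qquad d_i=\sum_jW_{ij},\qquad L=\Dg^{-1/2}W\Dg^{-1/2},
$$
where $\Dg=\diag(d_i)$ and every $d_i$ is positive. Draw $y_1,\dots,y_D$ independently from $\mu$. A bar denotes the average over these landmarks. Put
$$
\hat W_{ij}=\overline{f_if_j},\qquad \hat d_i=\sum_j\hat W_{ij},\qquad \hat L=\hat\Dg^{-1/2}\hat W\hat\Dg^{-1/2},
$$
with $\hat\Dg$ as specified below and the convention $0^{-1/2}=0$. The measure $\mu$ may depend on the data. Thus local flats fitted at randomly drawn data points are covered, while landmarks found by $K$-means are not.

The eigenvalues of $L$ are $\lambda_1\ge\dots\ge\lambda_n$, with orthonormal eigenvectors $v_k$, and $P_K=\sum_{k\le K}v_kv_k^T$. Hats denote the same objects for $\hat L$. We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. The letters $C,c$ denote positive universal constants. Throughout $0<\eta\le1/2$, so dividing $\eta$ among a bounded number of events only changes constants.

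\subsection{Two Classes of Features}

\begin{assumption}\label{as}
One of the following holds.
\begin{itemize}
\item[(P)] Almost surely $f_i\ge0$ and $f_i\sum_jf_j\le\kappa d_i$ for all $i$. In this case $\hat\Dg=\diag(\hat d_i)$.
\item[(S)] For all $i,j$ we have $|f_i|\le1$, $W_{ij}\ge0$ and $d_i\ge nl>0$. In this case $\kappa=l^{-2}$ and $\hat\Dg=\diag(\max\{\hat d_i,nl/2\})$.
\end{itemize}
\end{assumption}

In both cases $\kappa\ge1$. If $0\le f\le1$ and $d_i\ge nl$ for all $i$, then (P) holds with $\kappa=1/l$.

\medskip\noindent{\bf Example I.}
In FLS, $y$ is a subspace and $f(x,y)=\exp(-\operatorname{dist}(x,y)^2/\sigma^2)$. Suppose the data split into clusters of at least $n/(2K)$ points. Suppose also that, for each cluster, a set of landmarks of measure at least $1/(2K)$ has $f\ge1/2$ on that cluster. Then $d_i\ge n/(16K^2)$, so (P) holds with $\kappa=16K^2$, no matter how small the kernel is between clusters.

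\medskip\noindent{\bf Example II.}
After rescaling $f$, the setting of~\cite{WL} falls under (S), and $f(\cdot,y)$ is $C_f$-Lipschitz on the unit ball of $\R^d$. The error $(\hat d_i-d_i)/n$ is then the value at $x_i$ of a $2C_f$-Lipschitz function. Apply Hoeffding's inequality at level $l/4$ on a net of radius $l/(8C_f)$. It shows that all $\hat d_i\ge nl/2$ with probability at least $1-\eta$ once
$$
D\ge32\,l^{-2}\big(d\log(1+16C_f/l)+\log(1/\eta)\big).
$$
So our results for (S) also hold without the floor, at this additive cost, which involves neither $\gamma$ nor $\epsilon$.

\medskip\noindent{\bf Example III.}
Let the $f_i$ be independent fair bits, so that (P) holds with $\kappa=4$. If $n\gg2^D$, then with high probability some $\hat d_i$ vanish. An analysis that is uniform in $n$ therefore cannot rely on approximating all entries, or even all degrees.

\subsection{Landmarks as Graphs}

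One landmark defines a graph with weights $f_if_j$. We measure its weights and degrees against the true degrees by setting
$$
s=\sum_jf_j,\qquad z=(f_i/\sqrt{d_i})_{i\le n},\qquad R=\diag(f_is/d_i),\qquad \bar L=\overline{zz^T}.
$$
Since $W$ is positive semidefinite with nonnegative entries, $0\preceq L\preceq I$. Under (P) we have $0\preceq R\preceq\kappa I$ and $z=R^{1/2}w$, where $w=(\sqrt{f_i/s})_{i\le n}$ is a unit vector (an arbitrary one if $s=0$). Under (S), both $\|z\|^2$ and $\|R\|$ are at most $1/l$. Hence in both cases
\begin{equation}\label{eq:mom}
\begin{gathered}
\E zz^T=L,\qquad \E R=I,\qquad \|z\|^2\le\kappa,\qquad \|R\|\le\kappa,\\
\tr L\le\kappa,\qquad \E(zz^T)^2\preceq\kappa L,\qquad \E R^2\preceq\kappa I.
\end{gathered}
\end{equation}

Under (P), the fluctuations of the weights and of the degrees partly cancel. For $0\le t\le1$, the matrix $zz^T-tR=R^{1/2}(ww^T-tI)R^{1/2}$ has norm at most $\kappa$. Its square is at most
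$$
\kappa R^{1/2}(ww^T-tI)^2R^{1/2}=\kappa\big((1-2t)zz^T+t^2R\big).
$$
Taking expectations,
\begin{equation}\label{eq:var}
\E(zz^T-tR)^2\preceq\kappa\big(L(I-L)+(tI-L)^2\big).
\end{equation}
The factors $1-a$ and $1-b$ in~\eqref{eq:sharp} come from this inequality.

\section{Theoretical Analysis}\label{sec:theory}

The upper bound takes three steps. We show that points with badly underestimated degrees have a negligible joint effect. We then show that no eigenvalue rises across the gap. Finally we bound the residuals of rescaled true eigenvectors. Assumption~\ref{as} is in force in Sections~\ref{sub:unif} and~\ref{sub:eig}.

\subsection{Uniform Convergence}\label{sub:unif}

Note that $\bar R_{ii}=\hat d_i/d_i$. Define
$$
B=\{i:\bar R_{ii}<\tfrac12\},\quad R'=\diag(\max\{\bar R_{ii},\tfrac12\}),\quad S=(R')^{-1/2},\quad L'=S\bar LS.
$$
Then $\|S\|^2\le2$ and, for every $i$,
\begin{equation}\label{eq:lip}
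\max\big\{|R'_{ii}-1|,\ |S_{ii}-1|,\ |S_{ii}^{-1}-1|\big\}\le|\bar R_{ii}-1|.
\end{equation}
Raising small degrees is a familiar way to regularize sparse random graphs~\cite{LLV}. Here $L'$ is only a device of the proof. The set $B$ need not be empty, but each landmark puts very little of its weight on $B$, and this gives the next lemma.

\begin{lemma}\label{lm:clip}
Let $V$ be a fixed $n\times K$ matrix with orthonormal columns. If $D\ge C\kappa\log(\kappa/\eta)$, then with probability at least $1-\eta$,
$$
\|\hat L-L'\|\le(\kappa/D)^2,\qquad \|(R'-\bar R)V\|_F\le\sqrt K(\kappa/D)^2.
$$
\end{lemma}

Together with matrix concentration, it yields convergence in operator norm, uniformly over datasets.

\begin{theorem}\label{thm:op}
If $D\ge C\kappa\log(\kappa/\eta)$, then with probability at least $1-\eta$,
$$
\|\hat L-L\|\le C\sqrt{\kappa\log(\kappa/\eta)/D}.
$$
\end{theorem}

\subsection{Convergence of Eigenvectors}\label{sub:eig}

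Let $1\le K<n$ and suppose that
\begin{equation}\label{eq:gap}
\lambda_K\ge a>b\ge\lambda_{K+1},\qquad \gamma=a-b.
\end{equation}
Under (P), set
$$
G=\frac{a(1-b)}{\gamma^2},\qquad G_0=1+\frac{a(1-a)}{\gamma^2},\qquad \Lambda=\log\frac{\kappa}{a\eta}.
$$
Under (S), set $G=G_0=\gamma^{-2}$ and $\Lambda=\log(\kappa/\eta)$. In both cases $G\ge1/\gamma$, because $a(1-b)\ge a-b$ and $\gamma\le1$.

Dividing the bound of Theorem~\ref{thm:op} by $\gamma$ would lose a logarithm and all the benefit of~\eqref{eq:var}. We therefore treat the gap and the eigenvectors separately.

\begin{lemma}\label{lm:sep}
If $D\ge C\kappa G\Lambda$, then $\hat\lambda_{K+1}\le b+3\gamma/4$ with probability at least $1-\eta$.
\end{lemma}

Once the gap is preserved, the residual argument of Davis and Kahan~\cite{DK} leads to the main theorem.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{as} and~\eqref{eq:gap}, if $D\ge C\kappa G\Lambda$, then with probability at least $1-\eta$,
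$$
\|\hat P_K-P_K\|_F^2\le\frac{CK\kappa}{D}\min\Big\{\frac{G_0}{\eta},\ G\log\frac1\eta\Big\}.
$$
\end{theorem}

\begin{proof}
Work on the events of Lemmas~\ref{lm:clip} and~\ref{lm:sep}, with $V=[v_1\cdots v_K]$. For $k\le K$ let $u_k=S^{-1}v_k$. Then $\|u_k-v_k\|\le\|(\bar R-I)v_k\|$ by~\eqref{eq:lip}, and
$$
(\hat L-\lambda_kI)u_k=S(\bar L-\lambda_k\bar R)v_k-\lambda_kS(R'-\bar R)v_k+(\hat L-L')u_k.
$$
Since $\lambda_k-\hat\lambda_{K+1}\ge(\lambda_k-b)/4$, expanding $u_k$ in the eigenbasis of $\hat L$ gives
$$
\|(I-\hat P_K)v_k\|\le\|(\bar R-I)v_k\|+\frac{4\|(\hat L-\lambda_kI)u_k\|}{\lambda_k-b}.
$$
Let $\xi(y)\in\R^{2nK}$ stack the vectors $(R-I)v_k$ and $(zz^T-\lambda_kR)v_k/(\lambda_k-b)$ for $k\le K$. Sum the squares of the last display and use $\kappa/D\le\gamma$. This gives
\begin{equation}\label{eq:res}
\|\hat P_K-P_K\|_F=\sqrt2\,\|(I-\hat P_K)V\|_F\le C\big(\|\bar\xi\|+\sqrt K\kappa/D\big).
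\end{equation}

We have $\E\xi=0$ and $\|\xi\|\le3\sqrt K\kappa/\gamma$. Under (P), inequality~\eqref{eq:var} with $t=\lambda_k$ gives
$$
\E\|\xi\|^2\le\kappa\sum_{k\le K}\Big(1+\frac{\lambda_k(1-\lambda_k)}{(\lambda_k-b)^2}\Big)\le K\kappa G_0,
$$
since $\lambda/(\lambda-b)$ and $(1-\lambda)/(\lambda-b)$ are nonincreasing on $(b,1]$. Under (S), \eqref{eq:mom} gives $\E\|\xi\|^2\le5K\kappa G_0$. The first bound now follows from~\eqref{eq:res} and Markov's inequality.

For the second, Bernstein's inequality (Lemma~\ref{lm:bern} with $m=1$) gives, with probability at least $1-\eta$,
$$
\|\bar\xi\|\le C\sqrt K\Big(\sqrt{\frac{\kappa G_0\log(1/\eta)}{D}}+\frac{\kappa\log(1/\eta)}{\gamma D}\Big)\le C\sqrt{\frac{K\kappa G\log(1/\eta)}{D}}.
$$
Here we used $G_0\le2G$, $1/\gamma\le G$ and $\kappa G\log(1/\eta)\le D$.
\end{proof}

Taking $\eta=1/4$ shows that~\eqref{eq:sharp} suffices. For instance, if $1-a=\gamma\le1/4$, then $O(\kappa\gamma^{-1}(\log\kappa+K/\epsilon^2))$ landmarks suffice under (P). Near the top of the spectrum the cost is thus linear in $1/\gamma$ instead of quadratic. For the second eigenvector, which is the subject of~\cite[Theorem~4.5]{WL}, we obtain the following.

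\begin{corollary}\label{cor}
Suppose that $|f|\le1$, $W_{ij}\ge0$ and $d_i\ge nl$ for all $i,j$, and that $\lambda_1-\lambda_2\ge\gamma$ and $\lambda_2-\lambda_3\ge\gamma$. If $f\ge0$, let $q=1$ and form $\hat L$ as in {\rm(P)}. Otherwise let $q=2$ and form it as in {\rm(S)}. If $0<\epsilon\le1$ and
$$
D\ge Cl^{-q}\gamma^{-2}\big(\log(1/l)+\epsilon^{-2}\log(1/\eta)\big),
$$
then $\min_\pm\|\hat v_2\pm v_2\|\le\epsilon$ with probability at least $1-\eta$.
\end{corollary}

\begin{proof}
Here $\kappa=l^{-q}$ and $G\le\gamma^{-2}$. Since $a\log(1/a)\le1$, we also have $G\Lambda\le C\gamma^{-2}\log(\kappa/\eta)$. Apply Theorem~\ref{thm:main} with $K=1$ and $K=2$. Then use $v_2v_2^T=P_2-P_1$ and $\min_\pm\|\hat v_2\pm v_2\|\le\|\hat v_2\hat v_2^T-v_2v_2^T\|_F$.
\end{proof}

\subsection{Optimality}

By an \emph{estimator} we mean any rule that knows the data, the function $f$ and all the parameters, and that sees $\mu$ only through $y_1,\dots,y_D$. It may reweight the landmarks and use unlimited computation. The next two theorems show that no such rule beats the eigenvectors of $\hat L$ by more than a constant factor in the worst case.

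\begin{theorem}\label{thm:low}
Let $2\le K\le\kappa/100$, $a/2<b<a<1$ and $0<\epsilon\le1/2$. Suppose an estimator recovers $P_K$ to Frobenius error $\epsilon$ with probability at least $3/4$ whenever {\rm(P)} and~\eqref{eq:gap} hold. Then
$$
D\ge c\kappa\big(G\log(\kappa/a)+KG_0/\epsilon^2\big).
$$
\end{theorem}

\begin{theorem}\label{thm:lowl}
Let $q\in\{1,2\}$, $0<\gamma,\epsilon\le c$, $0<l\le c\gamma^4$ and $\eta\le1/8$. Suppose an estimator recovers $\pm v_2$ to error $\epsilon$ with probability at least $1-\eta$ whenever $|f|\le1$, all $W_{ij}\ge l$, both gaps around $\lambda_2$ are at least $\gamma$, and, if $q=1$, $f\ge0$. Then
$$
D\ge cl^{-q}\gamma^{-2}\big(\log(1/l)+\epsilon^{-2}\log(1/\eta)\big).
$$
The second term is necessary already when $l\le\gamma$.
\end{theorem}

Repeating every point equally often changes neither the assumptions nor the errors. Both lower bounds therefore persist for arbitrarily large $n$.

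\subsection{Choice of the Sampling Measure}

When $\mu$ is known, we may draw landmarks from $\rho\,d\mu$ for a probability density $\rho$ and use the features $f/\sqrt\rho$. This leaves $W$ unchanged, provided that the features vanish wherever $\rho$ does. Our density adapts effective resistance sampling~\cite{SpS,CHS}; see~\cite{Bach} for a related choice for random features.

\begin{theorem}\label{thm:rew}
Let $f\ge0$ and $\kappa_*=\E\|R\|$, so that $\kappa_*\le\kappa$ under {\rm(P)}. There is a density $\rho$ with the following property. Form $\hat L$ as in {\rm(P)} from the reweighted landmarks. If $0<\epsilon\le1$ and $D\ge C\kappa_*\epsilon^{-2}\log(\kappa_*/\eta)$, then with probability at least $1-\eta$,
$$
|\hat\lambda_k-\lambda_k|\le\epsilon(1-\lambda_k),\qquad
\|\hat P_K-P_K\|\le\epsilon\,\frac{1-\lambda_{K+1}}{\lambda_K-\lambda_{K+1}}
$$
for all $k\le n$ and all $K$ with $\lambda_K>\lambda_{K+1}$.
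\end{theorem}

If $1-\lambda_{K+1}\ge2(1-\lambda_K)$, the eigenspace error is at most $2\epsilon$, however small the absolute gap is. The density depends on $L$, and we do not claim a fast algorithm for computing it.

\section{Conclusion}

Formulas~\eqref{eq:new} and~\eqref{eq:sharp} give the number of random landmarks needed by normalized spectral clustering, up to universal constants, in the ranges of Theorems~\ref{thm:low} and~\ref{thm:lowl}. For nonnegative features the unmodified algorithm is optimal, and it needs neither smoothness nor a strictly positive kernel. We leave open the optimal count when $b\le a/2$ and the efficient computation of the density in Theorem~\ref{thm:rew}.

\appendix

\section{Proof of Lemma~\ref{lm:clip}}

We may assume $D\ge4\kappa$. Let $\Psi=(f_i(y_j)/\sqrt D)_{i,j}$, $A=\hat\Dg^{-1/2}\Psi$ and $A'=S\Dg^{-1/2}\Psi$. Then $\hat L=AA^T$ and $L'=A'(A')^T$. The rows of $A$ and $A'$ agree outside $B$. On $B$, each row of $A'$ is the corresponding row of $A$ times a number in $[0,1]$. (Under (P), $\hat d_i=0$ forces row $i$ of $\Psi$ to vanish.) Thus $\|A'\|\le\|A\|$ and
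$$
\|\hat L-L'\|^2\le4\|A\|^2\|A-A'\|_F^2\le4\|\hat L\|\sum_{i\in B}\hat L_{ii}.
$$

Assume (P). Then $\|\hat L\|\le1$ and, when $\hat d_i>0$,
$$
\hat L_{ii}=\frac{\sum_jR_{ii}(y_j)w_i(y_j)^2}{\sum_jR_{ii}(y_j)}\le\sum_{j=1}^Dw_i(y_j)^2.
$$
For each $j$, the event $i\in B$ implies $\sum_{k\ne j}R_{ii}(y_k)<D/2\le\frac23(D-1)$. The summands are independent of each other and of $y_j$, lie in $[0,\kappa]$, and have mean one. Chernoff's bound gives
\begin{equation}\label{eq:loo}
\Pb(i\in B\mid y_j)\le e^{-(D-1)/(18\kappa)}\le e^{-D/(24\kappa)}.
\end{equation}
Since $\sum_iw_i^2=1$, summing over $i$ costs nothing, and
\begin{equation}\label{eq:clip}
\E\|\hat L-L'\|^2\le4De^{-D/(24\kappa)}.
\end{equation}

Assume (S). Then $\hat L_{ii}\le2/(nl)$, so $\|\hat L\|\le2/l$. Since $|R_{ii}|\le1/l$, Hoeffding's inequality gives $\Pb(i\in B)\le e^{-D/(8\kappa)}$. Hence $\E\|\hat L-L'\|^2\le16\kappa e^{-D/(8\kappa)}$, and~\eqref{eq:clip} holds again.

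In both cases $|R'_{ii}-\bar R_{ii}|\le2\kappa\mathbf 1_{i\in B}$, so
$$
\E\|(R'-\bar R)V\|_F^2\le4\kappa^2Ke^{-D/(24\kappa)}.
$$
Let $x=D/\kappa$. By Markov's inequality the lemma fails with probability at most $4(\kappa x+\kappa^2)x^4e^{-x/24}$. This is at most $\eta$ when $x\ge C\log(\kappa/\eta)$. \qed

\section{Proof of Theorem~\ref{thm:op}}

We use the intrinsic matrix Bernstein inequality of Minsker~\cite{Minsker}, in the form of~\cite[Theorem~7.3.1]{Tropp}. Let $Z$ be a sum of independent centered matrices of norm at most $M_0$. Let $V_1\succeq\E ZZ^T$, $V_2\succeq\E Z^TZ$ and $v=\max\{\|V_1\|,\|V_2\|\}$. Then for $t\ge\sqrt v+M_0/3$,
$$
\Pb(\|Z\|\ge t)\le\frac{4(\tr V_1+\tr V_2)}{v}\exp\Big(\frac{-t^2/2}{v+M_0t/3}\Big).
$$

\begin{lemma}\label{lm:bern}
Let $X=X(y)$ be a matrix with $\|X\|\le M$, $\|\E XX^T\|\le\sigma^2$, $\|\E X^TX\|\le\sigma^2$ and $\E\|X\|_F^2\le m\sigma^2$, where $m\ge1$. With probability at least $1-\eta$,
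$$
\|\bar X-\E X\|\le C\Big(\sigma\sqrt{\frac{\log(m/\eta)}{D}}+\frac{M\log(m/\eta)}{D}\Big).
$$
\end{lemma}

\begin{proof}
Take $Z=D(\bar X-\E X)$, $M_0=2M$ and $V_2=D\,\E X^TX$. Obtain $V_1$ from $D\,\E XX^T$ by raising its top eigenvalue to $D\sigma^2$. Then $v=D\sigma^2$ and the prefactor is at most $4(2m+1)$.
\end{proof}

By~\eqref{eq:mom}, both $X=zz^T$ and $X=RL$ satisfy the lemma with $M=\sigma^2=m=\kappa$. Moreover,
$$
L'-L=S(\bar L-L)S+(S-I)LS+L(S-I),
$$
so~\eqref{eq:lip} gives $\|L'-L\|\le2\|\bar L-L\|+3\|(\bar R-I)L\|$. Lemma~\ref{lm:clip} completes the proof. \qed

\section{Proof of Lemma~\ref{lm:sep}}

Under (S) the lemma follows from Theorem~\ref{thm:op} and Weyl's inequality. Assume (P). Put $t=b+\gamma/2\in[a/2,a]$ and $\tau=\sqrt{\kappa\Lambda/D}$. By hypothesis,
$$
\tau^2\le c_0/G\le c_0\gamma\le c_0a,
$$
where we may take the universal constant $c_0$ as small as we wish.

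Let $J=tR'-\bar L$ and $P^\perp=I-P_K$. We show that the quadratic form of $J$ is nonnegative on the range of $P^\perp$. Since $tI-L'=SJS$, the min-max principle then gives $\lambda_{K+1}(L')\le t$. Lemma~\ref{lm:clip} finishes the proof, because $(\kappa/D)^2\le\gamma/4$.

Let the columns of $U$ be the $v_k$ with $k>K$ and $\lambda_k>t/8$. There are at most $16\kappa/a$ of them, since $\tr L\le\kappa$. Let $Q=P^\perp-UU^T$. We bound three blocks of $J$, omitting any that are empty.

\emph{The block $U^TJU$.} Let $H=tI-U^TLU\succeq\frac\gamma2I$. We scale by the distance to $t$, as is done in relative perturbation theory~\cite{JW}:
$$
X=H^{-1/2}U^T(tR-zz^T)UH^{-1/2}.
$$
Then $\E X=I$ and $\|X\|\le2\kappa/\gamma\le2\kappa G$. From $UH^{-1}U^T\preceq\frac2\gamma I$ and~\eqref{eq:var},
$$
\|\E X^2\|\le\frac{2\kappa}{\gamma}\max_{0\le\lambda\le b}\Big(\frac{\lambda(1-\lambda)}{t-\lambda}+t-\lambda\Big)\le\frac{2\kappa}{\gamma}\Big(\frac{2a(1-b)}{\gamma}+1\Big)\le6\kappa G.
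$$
Here we used that $(1-\lambda)/(t-\lambda)$ is nondecreasing. Lemma~\ref{lm:bern} with $m=16\kappa/a$ gives $\|\bar X-I\|\le C(\sqrt G\tau+G\tau^2)\le1/2$. Since $R'\succeq\bar R$,
$$
U^TJU\succeq H/2\succeq(\gamma/4)I.
$$

\emph{The block $QJQ$.} The matrix $P^\perp zz^TP^\perp$ satisfies Lemma~\ref{lm:bern} with $M=\kappa$, $\sigma^2=\kappa a$ and $m=\kappa/a$. Hence
\begin{equation}\label{eq:tail}
\|P^\perp(\bar L-L)P^\perp\|\le C(\sqrt a\,\tau+\tau^2)\le C\sqrt a\,\tau.
\end{equation}
Since $R'\succeq I/2$, we get $QJQ\succeq(t/2-t/8-C\sqrt a\,\tau)Q\succeq(a/8)Q$.

\emph{The block $QJU$.} Lemma~\ref{lm:bern} for $RU$, with $M=\sigma^2=\kappa$ and $m=16\kappa/a$, gives $\|(\bar R-I)U\|\le C\tau$. Since $QU=QLU=0$,
$$
QJU=tQ(R'-I)U-Q(\bar L-L)U.
$$
By~\eqref{eq:lip} and~\eqref{eq:tail}, $\|QJU\|^2\le Ca\tau^2\le(\gamma/4)(a/8)$.

The three bounds together give $P^\perp JP^\perp\succeq0$. \qed

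\section{Proof of Theorem~\ref{thm:low}}

We use three standard testing inequalities~\cite[Chapter~2]{Tsy}, combined with $\mathrm{KL}\le\chi^2$. They concern $D$ independent observations.
\begin{itemize}
\item[(T1)] (Fano) Suppose $\chi^2(\mu_j\|\mu_0)\le\theta$ for $1\le j\le m$, and $j$ can be identified with probability at least $3/4$ under each $\mu_j$. Then $D\theta\ge\frac34\log m-\log2$.
\item[(T2)] (Pinsker) If $D\chi^2(\mu\|\mu')\le1/8$, every test between $\mu$ and $\mu'$ has average error at least $3/8$.
\item[(T3)] (Bretagnolle--Huber) If some test has both errors at most $\eta$, then $D\chi^2(\mu\|\mu')\ge\log(1/(4\eta))$.
\end{itemize}

\emph{The construction.} The data consist of a hub, with index $0$, and finitely many leaves. Let $e_i$ be the coordinate vectors and let $M$ be large. An \emph{atom} has a rate $r\ge0$ and a nonzero vector $u\ge0$ supported on the leaves, and it is either \emph{inner} or \emph{outer}. Put $u'=u$ for an inner atom and $u'=u+Me_0$ for an outer one. The atom is a landmark with probability $r/\kappa$ and feature vector $\sqrt\kappa\,u'/\sqrt{\|u'\|_1}$.

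One further landmark has probability $1/2$ and feature vector $\sqrt2\,u'/\sqrt{\|u'\|_1}$ with $u'=g+M^2e_0$, where $g\ge0$ is supported on the leaves. The zero feature vector gets the remaining probability. This is at least $1/4$, since the rates below sum to at most $\kappa/4$. Only the rates vary between hypotheses, so $f$ is fixed.

A leaf has degree $d_i=g_i+\sum ru_i$, summed over all atoms, and the hub has degree at least $M^2$. All atoms below satisfy $u_i\le d_i$, so (P) holds. The entries $W_{0i}$ for leaves $i$ stay bounded as $M\to\infty$. Therefore $L\to1\oplus L_\infty$, where, on the leaves,
$$
L_\infty=\Dg^{-1/2}\Big(\sum_{\text{inner}}r\,\frac{uu^T}{\|u\|_1}\Big)\Dg^{-1/2}.
$$

We exhibit finite families in which $L_\infty$ has $K-1$ eigenvalues at least $a$ and all others at most $b$. To obtain admissible instances, run the construction with $a'>a$ and $b'<b$ close to $a$ and $b$. For large $M$ all instances then satisfy~\eqref{eq:gap}, and each $P_K$ is within $\epsilon/10$ of its limit. At the end let $(a',b')\to(a,b)$. The landmark probabilities do not depend on $M$. We may thus drop the primes and assume that the estimator finds the limiting projection to error $1.1\epsilon$ with probability at least $3/4$.

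\emph{The logarithmic term.} Let $h=\min\{1,2a\}$ and $m=\lfloor\kappa/(8h)\rfloor\ge25$. Take $m+K-2$ leaves. Leaf $i$ has $g_i=1-h$, an inner atom $e_i$ of rate $t_i$, and an outer atom $e_i$ of rate $h-t_i$. Then $d_i=1$ and $L_\infty=\diag(t_i)$. For $0\le j\le m$, let $\mu_j$ have $t_i=a$ if $i=j$ or $i>m$, and $t_i=b$ otherwise. Since $b>a/2$ and $h-b\ge a(1-b)$, for $j\ge1$ we have
$$
\chi^2(\mu_j\|\mu_0)=\frac{\gamma^2}{\kappa}\Big(\frac1b+\frac1{h-b}\Big)\le\frac{3}{\kappa G}.
$$
The projections for $j=1,\dots,m$ are at mutual distance $\sqrt2>2.2\epsilon$, so the estimator identifies $j$. By (T1) and $\kappa/a\le32m\le m^3$,
\begin{equation}\label{eq:fano}
D\ge\tfrac16\kappa G\log m\ge\max\big\{\tfrac12\kappa G,\ \tfrac1{18}\kappa G\log(\kappa/a)\big\}.
\end{equation}

\emph{Reduction for the other terms.} We follow Assouad's method. Take $g=0$ and $K-1$ disjoint pairs of leaves, each pair in one of two states. Suppose that switching one pair has $D\chi^2\le1/8$ and moves its $2\times2$ block of the projection by $\Delta$ in Frobenius norm. Decode each state by the nearest block. For uniformly random states, (T2) gives at least $\frac38(K-1)$ mistakes in expectation. Each mistake contributes at least $\Delta^2/4$ to the squared error, so there are at most $5\epsilon^2/\Delta^2$ mistakes when the estimator succeeds. Thus $\frac38(K-1)\le\frac14(K-1)+5\epsilon^2/\Delta^2$, that is,
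\begin{equation}\label{eq:assouad}
(K-1)\Delta^2\le40\epsilon^2.
\end{equation}

\emph{The term with $a(1-a)$.} Put
$$
\omega=\frac\gamma4,\qquad \psi=\sqrt{\frac{1-a}{1-b}},\qquad \delta=\frac17\sqrt{\frac{\kappa a(1-b)}{D}}.
$$
By~\eqref{eq:fano}, $\delta\le\gamma/4$. A pair in state $t\in\{b,b-\delta\}$ has the following atoms:
$$
\begin{array}{c|cc}
u&\text{inner rate}&\text{outer rate}\\\hline
(1,\psi^2)&\omega(1+\psi^2)&0\\
(1,0)&a-\omega&1-a-\omega\psi^2\\
(0,\psi^2)&t-\omega\psi^2&1-t-\omega
\end{array}
$$
Since $\gamma\le1-b$ and $\gamma<b$, all rates are nonnegative, and those of the last row are at least $a/4$ and $(1-b)/2$ respectively. Only that row depends on $t$, so
$$
D\chi^2\le\frac{6D\delta^2}{\kappa a(1-b)}\le\frac18.
$$
The degrees are $(1,\psi^2)$ and the block of $L_\infty$ is $\left(\begin{smallmatrix}a&\omega\psi\\\omega\psi&t\end{smallmatrix}\right)$. One eigenvalue is at least $a$ and the other is at most $b$. The top eigenvector has angle $\phi(t)=\frac12\arctan\frac{2\omega\psi}{a-t}\in(0,\pi/4)$, and on $[b-\delta,b]$,
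$$
\phi'(t)=\frac{\omega\psi}{(a-t)^2+4\omega^2\psi^2}\ge\frac{\psi}{8\gamma}.
$$
Hence $\Delta=\sqrt2\sin(\phi(b)-\phi(b-\delta))\ge\psi\delta/(8\gamma)$. Now~\eqref{eq:assouad} gives $D\ge cK\kappa a(1-a)/(\gamma\epsilon)^2$.

\emph{The remaining term.} Put $\delta=\frac17\sqrt{\kappa/D}\le1/4$. A pair in state $t\in\{1,1-\delta\}$ has the vector $(1,1)$ with total rate $1$ and the vector $(1,0)$ with total rate $t$. A fraction $a$ of each rate is inner and the rest is outer. Including the zero feature vector,
$$
D\chi^2\le D\Big(\frac{4\delta^2}{3\kappa}+\frac{4\delta^2}{\kappa^2}\Big)\le\frac18.
$$
The degrees are $(1+t,1)$. The block has eigenvalues $a$ and $at/(2+2t)\le a/4<b$, and its top eigenvector is proportional to $(\sqrt{1+t},1)$. So $\Delta\ge c\delta$, and~\eqref{eq:assouad} gives $D\ge cK\kappa/\epsilon^2$.

Averaging the three lower bounds proves the theorem. \qed

\section{Proof of Theorem~\ref{thm:lowl}}

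Here the hub consists of $n_0$ points with identical features. Merge them by adding the corresponding rows and columns of $W$. The normalized matrix of the merged kernel represents $L$ on vectors that are constant on the hub, through an isometry that does not depend on $\mu$. On the orthogonal complement $L$ vanishes. We may therefore work with merged matrices.

\emph{The second term.} Assume $l\le\gamma\le c$. Let $M$ be at least a large universal constant. Define $\omega$ by $\frac{\omega}{2+\omega}=\gamma+\frac1{M+2}$, so that $2\gamma+\frac2{M+2}\le\omega\le\frac14$. For $|\delta|\le1/4$, let $L_\delta$ be the normalization of
$$
W_\delta=\begin{pmatrix}M&1+\delta&1-\delta\\1+\delta&1&\omega\\1-\delta&\omega&1\end{pmatrix}.
$$
The eigenvalues of $L_0$ are $1$, $\lambda_+=\frac{1+\omega}{2+\omega}-\frac2{M+2}$ and $\lambda_-=\frac{1-\omega}{2+\omega}=\lambda_+-2\gamma$. The last two have unit eigenvectors
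$$
v_+=(0,1,1)/\sqrt2+O(M^{-1/2}),\qquad v_-=(0,1,-1)/\sqrt2.
$$
Differentiating the entries gives $L_\delta=L_0+\delta\dot L+O(\delta^2)$, with
$$
\dot L=(2+\omega)^{-2}\diag(0,-1,1)+O(M^{-1/2})
$$
and universal implied constants. In particular $|v_-^T\dot Lv_+|\ge1/10$.

Let $|\delta|\le c\gamma$. The second eigenvalue $\lambda(\delta)$ of $L_\delta$ is within $\gamma/2$ of $\lambda_+$, and both of its gaps are at least $\gamma$. Its eigenvector, suitably signed, is $v(\delta)=v_++O(|\delta|/\gamma)$. Therefore
$$
(\lambda(\delta)-\lambda_-)\,v_-^Tv(\delta)=v_-^T(L_\delta-L_0)v(\delta)=\delta\,v_-^T\dot Lv_++O(\delta^2/\gamma).
$$
So $v_-^Tv(\delta)$ and $v_-^Tv(-\delta)$ have opposite signs and size at least $c|\delta|/\gamma$. With $\delta=C\gamma\epsilon$ we get $\min_\pm\|v(\delta)\pm v(-\delta)\|>2\epsilon$. By (T3), it remains to realize multiples of $W_{\pm\delta}$ by kernels bounded below by $l$, with $\chi^2\le Cl^q\delta^2$.

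For $q=1$, take $n_0=1$, a constant $M$, and $p=Ml$. Use the following feature vectors and probabilities, with the remaining probability on the zero vector:
$$
\begin{array}{ll@{\qquad}ll}
(1,\tfrac12,0):&2p(1+\delta),&(0,1,0):&p(\tfrac{1-\delta}2-\omega),\\[2pt]
(1,0,\tfrac12):&2p(1-\delta),&(0,0,1):&p(\tfrac{1+\delta}2-\omega),\\[2pt]
(0,1,1):&p\omega,&(1,0,0):&p(M-4).
\end{array}
$$
Then $W=pW_\delta$, whose entries are at least $p\omega\ge l$. The probabilities that depend on $\delta$ are at least $p/8$, so $\chi^2\le Cl\delta^2$.

For $q=2$, take $n_0=\lfloor1/(2l)\rfloor$ and $f=1$ on the hub. The other two points have features $\sigma_1,\sigma_2\in\{\pm1\}$ with probability
$$
\frac14\Big(1+\frac{1+\delta}{n_0}\sigma_1+\frac{1-\delta}{n_0}\sigma_2+\omega\sigma_1\sigma_2\Big)\ge\frac18.
$$
The kernel takes the values $1$, $(1\pm\delta)/n_0$ and $\omega$, all at least $l$. The merged matrix is $W_\delta$ with $M=n_0^2$, and $\chi^2\le Cl^2\delta^2$.

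\emph{The first term.} Take $m=\lfloor l^{-1/4}\rfloor$ leaves with parameters $t_i\in[1/2,1]$, and $n_0=\lfloor l^{-q/2}\rfloor$. With probability $l$ all features equal one.

For $q=1$, the other feature vectors are indicators: of the hub with probability $1/2$, of the hub together with leaf $i$ with probability $lt_i$, and of leaf $i$ alone with probability $ln_0$. The zero vector gets the rest, which is at least $1/4$. For a leaf,
$$
W_{ii}=l(n_0+1+t_i),\qquad d_i=l\big(n_0(2+t_i)+O(m)\big).
$$
For $q=2$, with the remaining probability $1-l$ the hub has feature one and the leaves have independent signs with means $lt_i$. For a leaf, $W_{ii}=1$ and $d_i=2+t_i+O(ml)$.

In both cases all $W_{ij}\ge l$. The merged normalized matrix differs from $1\oplus\diag(1/(2+t_i))$ by $O(m/n_0)$ on the diagonal and by $O(1/n_0)$ elsewhere. The difference thus has operator norm $O(l^{1/4})$, which is at most $\gamma/100$ when $l\le c\gamma^4$.

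Let $\mu_0$ have all $t_i=1$, and obtain $\mu_j$ by changing $t_j$ to $1-18\gamma$. This raises $1/(2+t_j)$ by at least $2\gamma$. Under $\mu_j$, both gaps around $\lambda_2$ are at least $\gamma$, and $v_2$ is within $1/10$ of $\pm e_j$. So the estimator identifies $j$. Since $\chi^2(\mu_j\|\mu_0)\le Cl^q\gamma^2$, (T1) gives $D\ge cl^{-q}\gamma^{-2}\log(1/l)$. \qed

\section{Proof of Theorem~\ref{thm:rew}}

Write $N=I-L$, $\hat N=I-\hat L$ and
$$
N_y=R-zz^T=R^{1/2}(I-ww^T)R^{1/2}.
$$
Then $0\preceq N_y\preceq R$ and $\E N_y=N$. Let $\Pi$ be the spectral projection of $L$ for $[1/2,1]$. Its rank is at most $2\tr L\le2\kappa_*$. Define
$$
F=\sum_{1/2\le\lambda_k<1}(1-\lambda_k)^{-1/2}v_kv_k^T,\qquad \rho(y)\propto\|R\|+\tr(FN_yF).
$$
Since $FNF$ is a projection of rank at most $2\kappa_*$, the normalizing constant is at most $\kappa:=3\kappa_*$. Reweighting divides $R$ and $N_y$ by $\rho$. From now on all symbols refer to the reweighted features, so (P) holds and $\|FN_yF\|\le\kappa$. Let $\bar N=\bar R-\bar L$ and $\tau=\sqrt{\kappa\log(\kappa/\eta)/D}\le c\epsilon$.

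We have $FN_y^2F\preceq\kappa FN_yF$ and $N_yF^2N_y\preceq\kappa N_y$. Thus $N_yF$, $FN_yF$ and $R\Pi$ all satisfy Lemma~\ref{lm:bern} with $M=\sigma^2=m=\kappa$. Together with Theorem~\ref{thm:op}, this gives, with probability at least $1-\eta/2$,
\begin{equation}\label{eq:four}
\|(\bar N-N)F\|+\|F(\bar N-N)F\|+\|(\bar R-I)\Pi\|+\|\hat L-L\|\le C\tau.
\end{equation}

Next we bound the rows of $\bar R^{-1/2}\bar NF$ that lie in $B$. By the Cauchy--Schwarz inequality,
$$
\|e_i^T\bar R^{-1/2}\bar NF\|^2\le\frac1D\sum_j\|e_i^TR(y_j)^{-1/2}N_{y_j}F\|^2.
$$
Also $\|R^{-1/2}N_yF\|_F^2=\tr(FN_yF)$, which has mean at most $\kappa$. By~\eqref{eq:loo}, the rows in $B$ have expected total squared norm at most $\kappa e^{-D/(24\kappa)}$. This total is therefore at most $\tau^2$ with probability at least $1-\eta/2$, and then $\|\bar R^{-1/2}\bar NF-S\bar NF\|\le\tau$. Furthermore,
$$
S\bar NF-NF=S(\bar N-N)F+(S-I)\Pi NF,\qquad \|NF\|\le1.
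$$
By~\eqref{eq:lip} and~\eqref{eq:four} we conclude that
\begin{equation}\label{eq:cross}
\|\bar R^{-1/2}\bar NF-NF\|\le C\tau.
\end{equation}

Let $\Pi^\perp=I-\Pi$ and $T=\bar R^{1/2}\Pi+\Pi^\perp$, so that $\|T-I\|\le C\tau$. Put $J=T^T\hat NT-N$. Since $\hat N\bar R^{1/2}=\bar R^{-1/2}\bar N$,
\begin{gather*}
FJF=F(\bar N-N)F,\qquad \Pi^\perp J\Pi^\perp=\Pi^\perp(L-\hat L)\Pi^\perp,\\
\Pi^\perp JF=\Pi^\perp(\bar R^{-1/2}\bar NF-NF).
\end{gather*}
Almost surely $N_y$ vanishes on $\ker N$, and hence so does $J$. On the range of $\Pi^\perp$ we have $N\succeq I/2$. So~\eqref{eq:four} and~\eqref{eq:cross} yield
\begin{equation}\label{eq:cong}
T^T\hat NT=N^{1/2}(I+E)N^{1/2},\qquad E=E^T,\quad \|E\|\le C\tau.
\end{equation}
By the min-max principle, the $k$th eigenvalues of $\hat N$ and $N$ agree up to a factor $1\pm C\tau$ for every $k$. This is the first claim.

The second claim is a multiplicative perturbation estimate of the kind studied in~\cite{Li}, and we prove it directly. Let $\alpha=1-\lambda_K$, $\beta=1-\lambda_{K+1}>\alpha$ and $\hat\beta=1-\hat\lambda_{K+1}\ge(1-C\tau)\beta$. Let $\hat Q=I-\hat P_K$ and $x=\|\hat QP_K\|=\|\hat P_K-P_K\|\le1$. Inverting $\hat N$ on the range of $\hat Q$ in~\eqref{eq:cong} gives
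$$
\hat QTP_K=\hat N^{-1}\hat QT^{-T}\big(P_KN+N^{1/2}EN^{1/2}P_K\big).
$$
By~\eqref{eq:cong} we also have $T^{-T}NT^{-1}\preceq2\hat N$, so $\|\hat N^{-1/2}\hat QT^{-T}N^{1/2}\|\le\sqrt2$. Taking norms,
$$
x-C\tau\le\frac{\alpha}{\hat\beta}(x+C\tau)+C\tau\sqrt{\alpha/\hat\beta}\le\frac\alpha\beta\,x+C\tau.
$$
Therefore $x\le C\tau\beta/(\beta-\alpha)$, as required. \qed

\end{document}
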